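# Multiple Module Design under Independent Random Demand - A Platform-and-Package Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple Modular Design (MMD) asks for $p$ standard modules from which every order can be assembled with the least over-supply. We study the continuous model when the requirements for different functions are independent, with arbitrary distributions of finite mean. We show that one common platform and at most $2p+1$ disjoint option packages cost no more than the globally optimal design with $p$ modules. The platform and packages are computed from the marginal distributions, and their cost bound remains valid under every dependence among the requirements. No guarantee of this kind is possible with fewer than $2p$ modules. With only $p+2$ modules, the same architecture comes within a factor of 17 of the optimal over-supply. For identically distributed and sufficiently rare requirements, with $p$ dividing the number of functions, $p$ disjoint modules are exactly optimal.

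## 1. Introduction

A builder of customized machines must choose its modules before it sees the orders. One standard machine is cheap to design, but it gives most customers functions they did not ask for. A separate module for every function avoids this waste, but each module has a design cost. A common compromise is a platform that goes into every machine, together with a few option packages.

As a simple example, suppose that every machine needs a base and a spindle, and that each of 20 accessories is wanted by 5% of the customers. A standard machine carries 20 accessories, although the average customer needs one. The builder can instead put the base and spindle in a platform and divide the accessories into four packages of five. The average customer then receives at most five accessories. The builder could also use overlapping modules, so that each order can be assembled in many ways and the cheapest can be chosen.

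The research questions are how much such overlapping designs can gain, and how to find a design that compares well with the global optimum.

Evans [5, 6] formulated the single and multiple modular design problems. The single module problem can be made convex [2], and Shaftel and Thompson [16] solve it by a simplex-like method. For several modules, Rutenberg and Shaftel [15] and Shaftel and Thompson [17] give heuristics. Leplat et al. [8] study the same program as nonnegative matrix over-approximation; however, their guarantee for several modules concerns stationarity. Deciding whether zero over-supply is possible is NP-hard when $p$ is part of the input [18].

Zhu, Birge and Zhang [19] add design costs and develop an extended simplex-like method that searches for a KKT point. They show that the Lagrangian dual gives only the trivial bound of zero over-supply, and they propose random demand as a direction for research. These methods all work with a list of demand types; however, $m$ freely chosen options already produce $2^m$ types.

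Three other lines of work are close to ours. Dyer, Frieze and McDiarmid [4] bound the expected value of a linear program with independent costs in terms of its number of constraints; however, their bound requires a condition on the cost distributions. Agrawal et al. [1] compare independent demand with the worst dependence for a fixed decision, and they show that the ratio can be unbounded for covering costs. Malykhin [11] and Malykhin and Ryutin [12] prove that vectors with independent coordinates are far from low-dimensional subspaces. Their error is two-sided, and one-sided error can be larger by a factor of order $m/p$.

In this paper, we compare platform-and-package designs with the global optimum of continuous MMD. Our main result, Theorem 4, states that under independent requirements, $2p+2$ such modules do at least as well as any $p$ modules. Their cost stays below this benchmark even if the requirements turn out to be dependent, and for this guarantee the factor 2 is best possible. Theorem 5 states that $p+2$ modules give at most 17 times the optimal over-supply. It extends, with a larger factor, to dependent demands that have an independent component. Theorem 6 solves the problem exactly for rare, independent and identically distributed requirements when $p$ divides $m$. We know of no earlier guarantees for MMD under random demand.

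The proofs rest on two lower bounds that hold for every design. The first is a form of the Dyer–Frieze–McDiarmid inequality for arbitrary distributions. The second builds a dual solution by a martingale.

## 2. Problem Formulation

We use the following notation.

- $m$ = the number of functions;
- $p$ = the number of module types;
- $a_i>0$ = the unit cost of function $i$;
- $c$ = the design cost of one module, per customer;
- $r_i\ge0$ = the amount of function $i$ required by a random customer, with $0<Er_i<\infty$;
- $X=\{x_{ik}\}_{m\times p}\ge0$, where $x_{ik}$ is the amount of function $i$ in module $k$;
- $y_k\ge0$ = the amount of module $k$ given to the customer.

As in [6, 19], $X$ and $y$ are continuous. Multiplying $r_i$ and $x_{ik}$ by $a_i$, we assume from now on that $a_i=1$. The design $X$ is chosen first, and $y$ is chosen after $r$ is observed:

$$
\text{(TP)}\qquad z_p=\inf_{X\ge0}E f_X(r),\qquad f_X(r)=\min\{\mathbf 1^tXy:\ Xy\ge r,\ y\ge0\}.
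$$

If $r$ is a random column of a demand matrix, drawn in proportion to the number of customers of each type, this is the usual MMD problem. A design with a zero row has infinite cost, so we exclude such designs.

The optimal *over-supply* is $\Omega_p=z_p-\sum_iEr_i$. After the unavoidable cost $\sum_iEr_i$ is removed, the problem with equal design costs is

$$
\text{(P1)}\qquad \text{Minimize}_{p\ge1}\quad \Omega_p+cp .
$$

Since $\Omega_m=0$, only $p\le m$ matters.

Our designs use only the marginal distributions. Let $s_i(t)=E(r_i-t)_+$ and, for $u\ge1$,

$$
T_i(u)=\min_{t\in\mathbb R}\{t+u\,s_i(t)\},\qquad D_i(u)=T_i(u)-Er_i. \tag{2.1}
$$

The minimum is attained at some $t\ge0$. The number $T_i(u)$ is the conditional value-at-risk of $r_i$, that is, the mean of the top $1/u$ fraction of its distribution [14]. It is continuous, concave and nondecreasing in $u$, with $T_i(1)=Er_i$ and limit $T_i(\infty)=\operatorname{ess\,sup}r_i$.

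For a *length* $\ell\in[0,2]$ and a price $\lambda\ge0$, define

$$
K_i(\ell)=T_i\Big(\frac1\ell+\frac\ell4\Big),\qquad \psi_i(\lambda)=\min_{0\le\ell\le2}\{K_i(\ell)+\lambda\ell\}.
$$

Here $K_i(0)=T_i(\infty)$ may be infinite. For fixed $t$ and $\lambda>0$, the best length is

$$
\ell=2\sqrt{s_i(t)/(s_i(t)+4\lambda)}, \tag{2.2}
$$

and therefore

$$
\psi_i(\lambda)=\min_{t\in\mathbb R}\Big\{t+\sqrt{s_i(t)^2+4\lambda s_i(t)}\Big\}. \tag{2.3}
$$

## 3. Structural Analysis

In this section we derive lower bounds on the cost of an arbitrary design $X$ with $p$ modules. Let

$$
P_X=\{w\ge0:\ X^tw=X^t\mathbf 1\},\qquad g_X(r)=\max_{w\in P_X}w^tr .
$$

Since $X\ge0$ has no zero row, $P_X$ is a polytope, and it contains $\mathbf 1$. The function $g_X$ is convex, piecewise linear and nondecreasing on $\mathbb R^m$.

**Lemma 1** *For every $r\ge 0$, $f_X(r)\ge g_X(r)$.*

*Proof:* If $Xy\ge r$ and $w\in P_X$, then $\mathbf 1^tXy=w^tXy\ge w^tr$. $\diamond$

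The next lemma is the argument of Dyer, Frieze and McDiarmid [4]. We include it because we need shifted variables.

**Lemma 2** *Let $\eta_i=\psi_i-\theta\xi_i$, where the $\psi_i$ are real numbers, $\theta>0$, and the $\xi_i$ are independent exponential variables of mean 1. Then $Eg_X(\eta)\ge\sum_i\psi_i-\theta p$.*

*Proof:* Deleting dependent columns leaves $P_X$ unchanged, so assume that $X$ has rank $p$. Call a set $B$ of $p$ independent rows a basis. Let $v^B$ be the vector in the column space of $X$ that agrees with $\eta$ on $B$. Consider

$$
\max\{\eta^tw:\ w\ge0,\ X^tw=X^tw^0\},
$$

where $w^0>0$ is chosen so that no basic solution is degenerate. This excludes only finitely many hyperplanes.

Almost surely, $v^B_i\ne\eta_i$ for all bases $B$ and all $i\notin B$. Hence exactly one feasible basis satisfies the optimality condition $v^B\ge\eta$, and the optimal value is $(w^0)^tv^B$.

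Whether a basis is feasible does not depend on $\eta$. Condition on $B$ being optimal and on $(\eta_i)_{i\in B}$. The other $\eta_i$ are then independent, each conditioned only on $\eta_i\le v_i^B$. By the memoryless property, their conditional means are $\min(\psi_i,v_i^B)-\theta\le v_i^B-\theta$. Thus the expected optimal value is at least

$$
\sum_iw_i^0E\eta_i+\theta E\sum_{i\notin B}w_i^0\ \ge\ \sum_iw_i^0\psi_i-\theta p\max_iw_i^0 .
$$

By duality, the optimal value is the minimum of $(w^0)^tv^B$ over all bases with $v^B\ge\eta$. We may therefore let $w^0\to\mathbf 1$ by dominated convergence. $\diamond$

**Theorem 1** *If $r_1,\dots,r_m$ are independent, then for every design with $p$ modules and every $\lambda\ge0$,*

$$
Eg_X(r)\ \ge\ \sum_i\psi_i(\lambda)-2\lambda p. \tag{3.1}
$$

*Proof:* For $\lambda=0$, use $w=\mathbf 1$. For $\lambda>0$, take $\eta$ as in Lemma 2, independent of $r$, with $\psi_i=\psi_i(\lambda)$ and $\theta=2\lambda$. We first show that

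$$
E(r_i-t)_+\ge E(\eta_i-t)_+\qquad\text{for all real }t. \tag{3.2}
$$

For $t\ge\psi_i$ the right side is zero. Otherwise let $L=(\psi_i-t)/\theta$, so that the right side is $\theta(L-1+e^{-L})$. By (2.3), $\theta^2L^2\le s_i(t)^2+2\theta s_i(t)$. Hence

$$
s_i(t)\ge\theta\big(\sqrt{1+L^2}-1\big).
$$

Moreover, $L+\sqrt{1+L^2}\le1+L+L^2/2\le e^L$. Taking reciprocals gives $\sqrt{1+L^2}\ge L+e^{-L}$, which proves (3.2). Letting $t\to-\infty$ also gives $Er_i\ge E\eta_i$.

As a function of one coordinate $x$, $g_X$ is a constant plus a nonnegative combination of $x$ and functions $(x-t)_+$. By independence and (3.2), replacing $r_i$ by $\eta_i$, one coordinate at a time, never increases its expectation. Thus $Eg_X(r)\ge Eg_X(\eta)$, and Lemma 2 completes the proof. $\diamond$

Theorem 1 will be matched by a design with about $2p$ modules. For a design with about $p$ modules we need a second bound. We obtain it by moving from $w=\mathbf 1$ inside $P_X$, raising $w_j$ when $r_j$ is large. The next lemma supplies directions that disturb the other coordinates only slightly. Its weights are a truncated form of Lewis weights [9], obtained by an iteration like that of Cohen and Peng [3].

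**Lemma 3** *Let $I$ be a set of functions, and let $\mu_i\in(0,1]$ for $i\in I$. There are numbers $\sigma_j(A)\in[0,\mu_j]$, for $j\in I$ and $A\subseteq I$, with the following properties.*

*(a) If $A'\subseteq A$, then $\sigma_j(A')\le\sigma_j(A)$.*

*(b) $\sum_{j\in I}\sigma_j(A)\ge\sum_{i\in A}\mu_i-p$.*

*(c) For each $j$ and $A$ there is a vector $d\in\mathbb R^m$, zero outside $A$, such that*

$$
X^td=0,\qquad d_j=\frac{\sigma_j(A)}{\mu_j^2},\qquad |d_i|\le1\ \ (i\ne j),\qquad \sum_{i\in A\setminus\{j\}}\mu_id_i^2\le\frac{\sigma_j(A)}{\mu_j}.
$$

*Proof:* Let $x_i\in\mathbb R^p$ be the $i$th row of $X$. For positive weights $(\nu_i)_{i\in A}$, let

$$
M=\sum_{i\in A}\frac{x_ix_i^t}{\nu_i},\qquad h_{ij}=x_i^tM^+x_j,\qquad \tau_i=\frac{h_{ii}}{\nu_i},
$$

where $M^+$ is the pseudoinverse. Then $\sum_{i\in A}\tau_i=\operatorname{rank}M\le p$. By least squares,

$$
h_{ii}=\min\Big\{\sum_{l\in A}\nu_lb_l^2:\ \sum_{l\in A}b_lx_l=x_i\Big\}.
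$$

Hence $h_{ii}\le\nu_i$, and $h_{ii}$ does not decrease when the weights increase or $A$ shrinks.

The map $\nu\mapsto(\max\{\mu_i,\sqrt{h_{ii}}\})_{i\in A}$ is continuous and monotone, and it maps $\prod_{i\in A}[\mu_i,1]$ into itself. Its iterates from $\nu=\mu$ increase to a fixed point $\nu(A)$. Comparing iterates shows that $\nu(A')\ge\nu(A)$ on $A'$ whenever $A'\subseteq A$. At the fixed point, $\tau_i\le\nu_i$, with equality if $\nu_i>\mu_i$.

Using the weights $\nu(A)$, define

$$
\sigma_j(A)=\mu_j-h_{jj}=\mu_j(1-\tau_j)\qquad\text{if } j\in A\text{ and }\nu_j=\mu_j,
$$

and $\sigma_j(A)=0$ otherwise. Property (a) follows from the monotonicity of $\nu_j$ and $h_{jj}$. In both cases $\sigma_j(A)\ge\mu_j-\tau_j$ for $j\in A$, which gives (b).

For (c), take $d=0$ if $\sigma_j(A)=0$. Otherwise $\nu_j=\mu_j$, and we put

$$
d_j=\frac{1-\tau_j}{\nu_j},\qquad d_i=-\frac{h_{ij}}{\nu_i\nu_j}\quad(i\in A\setminus\{j\}).
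$$

Then $X^td=(x_j-MM^+x_j)/\nu_j=0$. By the Cauchy–Schwarz inequality, $d_i^2\le\tau_i\tau_j/(\nu_i\nu_j)\le1$ for $i\in A\setminus\{j\}$. Finally, $\sum_{i\in A}h_{ij}^2/\nu_i=h_{jj}$, so

$$
\sum_{i\in A\setminus\{j\}}\mu_id_i^2\le\sum_{i\in A\setminus\{j\}}\nu_id_i^2=\frac{\tau_j(1-\tau_j)}{\nu_j}\le1-\tau_j=\frac{\sigma_j(A)}{\mu_j}. \qquad\diamond
$$

**Theorem 2** *Let $r_1,\dots,r_m$ be independent, and let $\lambda>0$. Suppose that $\mu_i\in(0,1]$ and $D_i(2/\mu_i)\ge\lambda\mu_i$ for all $i$ in a set $I$. Then every design with $p$ modules satisfies*

$$
Eg_X(r)\ \ge\ \sum_{i=1}^mEr_i+\frac{3\lambda}{22}\Big(\sum_{i\in I}\mu_i-p\Big).
$$

*Proof:* Write $r_j$ as a nonincreasing function of $V_j$, where the $V_j$ are independent and uniform on $(0,1)$. For $j\in I$, let $\varepsilon_j=\mathbb 1\{V_j\le\mu_j/2\}-\mu_j/2$. Then

$$
E\varepsilon_j=0,\qquad E\varepsilon_j^2\le\frac{\mu_j}2,\qquad E\varepsilon_jr_j=\frac{\mu_j}2D_j(2/\mu_j)\ge\frac{\lambda\mu_j^2}2. \tag{3.3}
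$$

We construct a random $w\in P_X$, freezing coordinates near the boundary as in Lovett and Meka [10]. Start with $w=\mathbf 1$ and $A=I$, and take the indices $j\in I$ in increasing order. At step $j$, let $\sigma_j=\sigma_j(A)$, let $d^j$ be the vector of Lemma 3(c), and add $\varepsilon_jd^j/3$ to $w$. Let $Z_i$ be the total change made so far to $w_i$ by steps other than step $i$. After each step, remove from $A$ every $i$ with $Z_i\le-1/2$. Note that $\sigma_j$ and $d^j$ depend only on $V_1,\dots,V_{j-1}$.

Each step changes $Z_i$ by at most $1/3$, and removed coordinates do not move again. Hence $Z_i\ge-5/6$. Step $i$ lowers $w_i$ by at most $1/6$, because $\varepsilon_i\ge-\mu_i/2$ and $0\le d_i^i\le1/\mu_i$. Thus $w\ge0$, and so $w\in P_X$.

Let $G=E\sum_{j\in I}\sigma_j$. For $j\ne i$ we have $E[\varepsilon_jd_i^jr_i]=0$, since $V_j$ is independent of the pair $(d^j,r_i)$. By (3.3),

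$$
Eg_X(r)-\sum_iEr_i\ \ge\ E(w-\mathbf 1)^tr=\frac13\sum_{j\in I}\frac{E\sigma_j}{\mu_j^2}\,E\varepsilon_jr_j\ \ge\ \frac{\lambda G}6. \tag{3.4}
$$

It remains to bound $G$. The increments of each $Z_i$ are martingale differences, so at the end

$$
E\sum_{i\in I}\mu_iZ_i^2\le\frac19\sum_{j\in I}\frac{\mu_j}2\cdot\frac{E\sigma_j}{\mu_j}=\frac G{18}.
$$

Every removed coordinate has $Z_i^2\ge1/4$. The expected sum of $\mu_i$ over the removed coordinates is therefore at most $2G/9$. Applying Lemma 3(a) and (b) to the final set $A$ gives

$$
G\ge\sum_{i\in I}\mu_i-\frac{2G}9-p .
$$

Thus $G\ge\frac9{11}(\sum_{i\in I}\mu_i-p)$, and the theorem follows from (3.4). $\diamond$

The last bound concerns the worst dependence with given marginals, a viewpoint that goes back to Meilijson and Nádas [13].

**Theorem 3** *For any marginals and any design with $p$ modules, there are a joint distribution with these marginals and numbers $\alpha_i\in(0,1]$ such that $\sum_i\alpha_i\le p$ and $Ef_X(r)\ge\sum_iT_i(1/\alpha_i)$.*

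*Proof:* Let $w$ be a random vertex of $P_X$ with $Ew=\mathbf 1$, and let $\alpha_i=P(w_i>0)$. A vertex has at most $p$ positive coordinates, so $\sum_i\alpha_i\le p$. Given $w$, draw $r_i$ from the top $\alpha_i$ fraction of its marginal if $w_i>0$, and from the remaining fraction otherwise. The marginals are correct, and $Ew_ir_i=T_i(1/\alpha_i)$. Now apply Lemma 1. $\diamond$

## 4. Algorithm

We first define the designs that the algorithm produces, and then match their cost to the lower bounds.

**Definition 1** *A grouping consists of disjoint sets of functions $B_1,\dots,B_q$ and finite numbers $u_i\ge1$ with $\sum_{i\in B_k}1/u_i\le1$ for each $k$. A function in none of the sets must have bounded demand, and it is given $u_i=\infty$. Let $t_i\ge0$ attain the minimum in (2.1) for $u=u_i$, with $t_i=T_i(\infty)$ if $u_i=\infty$. The platform-and-package design of the grouping has a platform, which contains $t_i$ units of each function $i$, and $q$ packages. Package $k$ contains $u_is_i(t_i)$ units of each $i\in B_k$.*

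**Lemma 4** *Under every joint distribution with the given marginals, this design has expected cost at most $\sum_iT_i(u_i)$.*

*Proof:* Give the customer one platform and

$$
y_k=\max_{i\in B_k}\frac{(r_i-t_i)_+}{u_is_i(t_i)}
$$

units of package $k$, reading $0/0$ as $0$. This meets the demand almost surely. Bounding the maximum by the sum, as in Lai and Robbins [7], gives $Ey_k\le\sum_{i\in B_k}1/u_i\le1$. The expected supply of $i\in B_k$ is thus at most $t_i+u_is_i(t_i)=T_i(u_i)$. Every other function is supplied in the amount $T_i(\infty)$. $\diamond$

**Lemma 5** *Let $q$ be a positive integer. Suppose that lengths $\ell_i\in[0,2]$, $i\in I$, satisfy $\sum_{i\in I}\ell_i\le q$ and $K_i(\ell_i)<\infty$. Then $I$ has a grouping with at most $q$ sets and $\sum_{i\in I}T_i(u_i)\le\sum_{i\in I}K_i(\ell_i)$.*

*Proof:* Put $u_i=\infty$ if $\ell_i=0$. Represent the other functions by non-overlapping arcs of lengths $\ell_i$ on a circle of circumference $q$. Cut the circle into $q$ unit cells with a uniformly random shift, and group the functions whose midpoints fall in the same cell. Let $L_i$ be the total length in the group of $i$, and put $u_i=L_i/\ell_i$. The numbers $1/u_i$ then sum to 1 in each nonempty group.

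Unroll the circle periodically on the line, with the midpoint of arc $i$ at $0$. A point $x$ lies in the same cell as $0$ with probability $\phi(x)=(1-|x|)_+$. Hence

$$
EL_i=\sum_J|J|\,\phi(\text{midpoint of }J),
$$

where $J$ runs over all copies of all arcs. The arc centered at $0$ contributes $\ell_i=\int_J\phi+\ell_i^2/4$. Every other arc lies on one side of $0$, where $\phi$ is convex, so it contributes at most $\int_J\phi$. Since $\int\phi=1$, we get $Eu_i\le1/\ell_i+\ell_i/4$.

As $T_i$ is concave and nondecreasing, $ET_i(u_i)\le K_i(\ell_i)$. Some shift therefore gives the required grouping. $\diamond$

**Theorem 4** *Fix any marginals and any $p\ge1$, and let $z_p$ be the optimal value of (TP) for independent requirements with these marginals. There is a platform-and-package design with at most $2p+2$ modules whose expected cost is at most $z_p$ under every joint distribution with these marginals.*

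*For every $p$, there are marginals for which no design of any form with fewer than $2p$ modules has this property.*

*Proof:* If $m\le p$, give each function its own package, with $u_i=1$ and $t_i=0$. Now let $m>p$.

Let $S(\lambda)$ be the set of vectors $\ell\in[0,2]^m$ whose coordinates attain the minima $\psi_i(\lambda)$. These vectors tend to $0$ as $\lambda\to\infty$. Let $\lambda^*$ be the infimum of the $\lambda>0$ for which some $\ell\in S(\lambda)$ has sum at most $2p$.

Limits of minimizers are minimizers. Approaching $\lambda^*$ from above and from below, we obtain $\ell^-,\ell^+\in S(\lambda^*)$ with

$$
\sum_i\ell_i^-\le2p\le\sum_i\ell_i^+ .
$$

If $\lambda^*=0$, we take $\ell^+=(2,\dots,2)$.

Change the coordinates of $\ell^-$ to those of $\ell^+$, one at a time, until the sum is at least $2p$. This gives $\ell\in S(\lambda^*)$ and an index $i_0$ with $\sum_{i\ne i_0}\ell_i\le2p\le\sum_i\ell_i$. By Lemma 1 and Theorem 1,

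$$
\sum_iK_i(\ell_i)=\sum_i\psi_i(\lambda^*)-\lambda^*\sum_i\ell_i\le\sum_i\psi_i(\lambda^*)-2\lambda^*p\le z_p. \tag{4.1}
$$

Give $i_0$ its own package, with $u_{i_0}=1$, and group the other functions into at most $2p$ packages by Lemma 5. With the platform, there are at most $2p+2$ modules. Lemma 4 and (4.1) prove the first statement.

For the second, let $m=2p^2$ and let every marginal be uniform on $[0,1]$. Under independence, $p$ disjoint modules of $2p$ functions each give

$$
z_p\le m\,\frac{2p}{2p+1}=m-p+\frac p{2p+1}<m-p+\frac12 .
$$

Here $T_i(1/\alpha)=1-\alpha/2$. By Theorem 3, a design with at most $2p-1$ modules costs at least $m-p+1/2$ under some joint distribution. $\diamond$

**Corollary 1** *Suppose that the requirements are independent.*

*(a) Some platform-and-package design has over-supply plus design cost at most $2\,\mathrm{OPT}+2c\le4\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal value of (P1).*

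*(b) For $p\ge2$, some platform-and-package design with at most $p$ modules has expected cost at most $\big(2+\frac4{p-1}\big)z_p$.*

*Proof:* For (a), apply Theorem 4 to the optimal $p$. For (b), we may assume $m>p$. The lengths in (4.1) sum to at most $2p+2$. Multiply them by $\theta=(p-1)/(2p+2)$ and apply Lemma 5 with $q=p-1$. Since (2.1) is attained at some $t\ge0$, we have $T_i(u/\theta)\le T_i(u)/\theta$. Hence $K_i(\theta\ell_i)\le K_i(\ell_i)/\theta$, and (b) follows. $\diamond$

A bound on total cost says little about over-supply when the over-supply is small. We next bound the over-supply itself, using only two extra modules. We also allow some dependence.

**Definition 2** *The demand $r$ has an independent component of strength $\gamma\in(0,1]$ if it can be coupled with a vector $\zeta$ of independent variables so that $E[r\mid\zeta]=\zeta$ and $D_i^\zeta(u)\ge\gamma D_i(u)$ for all $i$ and all $u\ge2$. Here $D_i^\zeta$ is defined by (2.1) with $\zeta_i$ in place of $r_i$.*

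Independent demand has $\gamma=1$. For another example, start from any demand distribution. Independently for each $i$, with probability $\gamma$, replace the $i$th requirement by a fresh sample $\tilde r_i$ from its marginal. The resulting demand has strength $\gamma$, with $\zeta_i=\gamma\tilde r_i+(1-\gamma)Er_i$.

**Theorem 5** *For any marginals and any $p\ge1$, there is a platform-and-package design with at most $p+2$ modules that has the following property. For every demand with these marginals and an independent component of strength $\gamma$, its expected over-supply is at most $(17/\gamma)\,\Omega_p$.*

*Proof:* Put the functions with constant demand in the platform, and let $I$ be the set of the others. If $|I|\le p+1$, individual packages give zero over-supply. So assume $|I|>p+1$.

For $i\in I$, the ratio $D_i(2/\mu)/\mu$ is continuous and strictly decreasing on $(0,1]$, and it tends to infinity as $\mu\to0$. Let $\mu_i=\mu_i(\lambda)$ be the largest $\mu\in(0,1]$ at which this ratio is at least $\lambda$. Then $\mu_i$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. It equals 1 for $\lambda\le D_i(2)$, and it satisfies $D_i(2/\mu_i)=\lambda\mu_i$ for $\lambda\ge D_i(2)$.

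Start with $H=\emptyset$ and decrease $\lambda$ from infinity. Add $i$ to $H$ when $\lambda$ reaches $D_i(2)$, one function at a time in case of ties. The quantity $\sum_{i\in I}\mu_i+|H|$ rises from $0$ to $2|I|$, continuously except for jumps of size 1. We can therefore stop when

$$
2p+1\le\sum_{i\in I}\mu_i+|H|\le2p+2. \tag{4.2}
$$

Let $q=p+1-|H|$. Since $\mu_i=1$ on $H$, (4.2) gives

$$
\sum_{i\in I\setminus H}\mu_i\le2q,\qquad \sum_{i\in I}\mu_i-p\ge q .
$$

In particular $|H|\le p+1<|I|$, and the first inequality then forces $q\ge1$.

Give each function in $H$ its own package, with $u_i=1$. Apply Lemma 5 to $I\setminus H$ with $\ell_i=\mu_i/2\le1/2$. This uses at most $p+1$ packages in all. Since $D_i$ is concave and $D_i(1)=0$,

$$
D_i\Big(\frac1{\ell_i}+\frac{\ell_i}4\Big)\le\Big(1+\frac{\ell_i^2}{4(1-\ell_i)}\Big)D_i\Big(\frac1{\ell_i}\Big)\le\frac98\lambda\mu_i .
$$

By Lemma 4, the over-supply is at most $\frac94\lambda q$.

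On the other hand, $Eg_X(r)\ge Eg_X(\zeta)$ for every $X$ by Jensen's inequality. Theorem 2, applied to $\zeta$ with price $\gamma\lambda$, gives $\Omega_p\ge\frac3{22}\gamma\lambda q$. The ratio of the two bounds is $33/(2\gamma)<17/\gamma$. $\diamond$

We call the construction in Theorem 4 the *Platform-and-Package Method*. Suppose that the marginals have finite, sorted supports with $n'$ points in all, and that $m>p$. The expression in (2.3) is concave in $t$ between consecutive support points and nonincreasing for $t\le0$. Only $t=0$ and the support points therefore need to be examined. The steps are as follows.

(0) Initialization. Tabulate $s_i(t)$ at these points. Set $\bar\lambda=(\sum_i\sqrt{Er_i})^2$.

(1) For a trial price $\lambda>0$, minimize (2.3) for each $i$ and compute $\ell_i$ from (2.2). For $\lambda=0$, take $\ell_i=2$. At $\bar\lambda$ the total length is at most 1.

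(2) Bisect $[0,\bar\lambda]$ down to width $\delta$. Keep the total length above $2p$ at the left end and at most $2p$ at the right end.

(3) Replace the right-end lengths by the left-end lengths, one at a time, until the total is at least $2p$. If it exceeds $2p$, give the last function changed its own package.

(4) Place the remaining functions on a circle of circumference $2p$. The shifts give at most $m+1$ groupings. Output the design with the smallest $\sum_iT_i(u_i)$.

A length that is optimal at the left end is within $2\delta$ of optimal at the right end. By the argument for (4.1), the output costs at most $z_p+2m\delta$. The method uses $O(n'(m+\log(\bar\lambda/\delta)))$ arithmetic operations and square roots, and it never lists the demand types. For (P1), we run it for each $p\le m$ and keep the best guarantee. The design of Theorem 5 likewise requires only a search over $\lambda$, using (4.2), followed by the grouping of Lemma 5.

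## 5. Numerical Example

Consider 34 options in three classes. A customer needs either one unit of an option or none, so independent choices give $2^{34}$ demand types. We take $p=3$. At $\lambda=24.75$, Step (1) gives the following values.

| Class | Options | Unit cost | Probability | $s_i(0)$ | $\psi_i(\lambda)$ | $\ell_i$ |
|---|---|---|---|---|---|---|
| I | 4 | 33 | 0.20 | 6.6 | 26.4 | 1/2 |
| II | 20 | 20 | 0.05 | 1 | 10 | 1/5 |
| III | 10 | 2 | 0.50 | 1 | 2 | 0 |

The total length is exactly $6=2p$. By Theorem 1, every design with three modules costs at least

$$
4(26.4)+20(10)+10(2)-6(24.75)=177.1
$$

under independent choices. The Lagrangian bound of [19] is the mean demand, $56.4$.

The method puts class III in the platform. Cutting the circle at the integers gives two packages of two class I options and four packages of five class II options. By Lemma 4, these seven modules cost at most

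$$
20+4(2)(6.6)+20(5)(1)=172.8
$$

under any dependence among the choices. Under independence, the assembly rule of Lemma 4 costs $20+132(1-0.8^2)+400(1-0.95^5)\approx158.0$. A standard machine with every option costs $552$.

## 6. Conclusion

For continuous MMD with independent requirements, whatever overlapping modules can save is also saved by a platform and about twice as many disjoint packages. The marginal distributions suffice to construct them, and their cost bound survives any dependence. With two extra modules, the same architecture is within a constant factor of the optimal over-supply.

The factor 2 is proved necessary only for a guarantee against all dependence. We do not know whether $p+O(1)$ platform-and-package modules can match $z_p$ under independence alone. Integer designs under random demand are also not covered here.

## 7. Appendix: Exact Optimality for Rare Requirements

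In one regime, neither a platform nor extra modules are needed. The hypothesis below says that the average customer needs at most $p/20$ different functions.

**Theorem 6** *Let the cost-scaled requirements $r_1,\dots,r_m$ be independent and identically distributed, with $\pi=P(r_i>0)$. Suppose that $m=Np$ for an integer $N$ with $N\pi\le1/20$. Then $p$ disjoint modules, each with one unit of each of $N$ functions, are globally optimal for (TP). That is, $z_p=m\,E\max(r_1,\dots,r_N)$.*

*Proof:* Let $\bar r=Er_i$ and $\kappa(t)=-\ln P(r_i\le t)$ for $t\ge0$. Then $\kappa\le\pi/(1-\pi)$ and $\int_0^\infty\kappa\le\bar r/(1-\pi)$. For real $l\ge0$, put

$$
C(l)=l\int_0^\infty\big(1-e^{-l\kappa(t)}\big)\,dt .
$$

For integer $l$ this equals $l\,E\max(r_1,\dots,r_l)$, so the disjoint design costs $pC(N)$. The ratio $C(l)/l^2$ is nonincreasing and at most $\bar r/(1-\pi)$.

We have $C'(l)=\int_0^\infty\chi(l\kappa(t))\,dt$, where $\chi(x)=1-e^{-x}+xe^{-x}\le2x$. The function $\chi$ increases from 0 to 1 on $[0,1]$ and is at least 1 afterwards. Since $N\kappa\le1$, it follows that $C'(l)\le C'(N)$ for $l\le N$ and $C'(l)\ge C'(N)$ for $l\ge N$. With $\beta=\bar r/C'(N)$, this gives

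$$
\Gamma:=\max_{l\ge0}\{l\bar r-\beta C(l)\}=N\bar r-\beta C(N).
$$

Let $\rho=\pi/\beta$. Then $\rho\le2N\pi/(1-\pi)\le2/19$, so $(1-\pi)(1-\rho)\ge17/20\ge8\rho$. The quadratic bound on $C$ now yields

$$
\Gamma\ge\frac{(1-\pi)\bar r}{4\beta}\ge\frac{2\bar r\rho^2}{\pi(1-\rho)}. \tag{7.1}
$$

**Claim 1** *For $x\ge0$ with $\sum_ix_i=1/\beta$, let $\Phi_x(r)=\max_{y\ge0}\{\sum_i\min(r_i,x_iy)-y\}$. Then $E\Phi_x(r)\le\Gamma$.*

*Proof:* Let $S=\{i:r_i>0\}$. If $\omega_i\in[0,1]$, then $\min(r_i,x_iy)\le(1-\omega_i)r_i+\omega_ix_iy$. Hence

$$
\Phi_x(r)\le\sum_{i\in S}(1-\omega_i)r_i\qquad\text{whenever }\sum_{i\in S}\omega_ix_i\le1. \tag{7.2}
$$

Functions with $x_i=0$ receive $\omega_i=1$ and can be ignored. Call $i$ small if $0<x_i<1$ and large if $x_i\ge1$. Let $\rho_0=\pi\sum_{i\text{ small}}x_i\le\rho$.

First fill the unit capacity in (7.2) with the small members of $S$, in a fixed order of increasing $x_i$. Let $W_i$ be the sum of $x_j$ over the members of $S$ that precede $i$. Then $1-\omega_i=\phi_i(W_i)$, where

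$$
\phi_i(W)=\min\{1,(W-1+x_i)_+/x_i\}.
$$

The variable $W_i$ is independent of $r_i$. Its mean is at most $\rho_0$, and its variance is at most $\rho_0x_i$. There are two cases.

- Case 1: $x_i\ge(1-\rho_0)/2$. Since $\phi_i(W)\le W$, we have $E\phi_i(W_i)\le\rho_0$.
- Case 2: $x_i<(1-\rho_0)/2$. Comparing slopes at $W=1$ shows that $\phi_i(W)\le(W-\rho_0)_+^2/(1-\rho_0)^2$. Thus $E\phi_i(W_i)\le\rho_0x_i/(1-\rho_0)^2$.

In both cases $E\phi_i(W_i)\le2\rho_0x_i/(1-\rho_0)$. The small functions therefore contribute at most

$$
\frac{2\bar r\rho_0^2}{\pi(1-\rho_0)} \tag{7.3}
$$

to the expectation of the bound in (7.2).

The remaining capacity has mean at least $1-\rho_0$ and is independent of the demands for large functions. Give all of it to a large member of $S$ that maximizes $r_i/x_i$, if there is one. Suppose there are $l\ge1$ large functions. Their entries $x_i$ sum to $(\rho-\rho_0)/\pi$. The quantity $E\max_{i\text{ large}}r_i/x_i$ is symmetric and convex in the numbers $1/x_i$, whose average is at least $l\pi/(\rho-\rho_0)$. It is therefore at least $\pi C(l)/(\rho-\rho_0)$.

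Put $\theta=(\rho-\rho_0)/(\rho(1-\rho_0))\le1$. Since $C(l/\theta)\le C(l)/\theta^2$, the large functions contribute at most

$$
l\bar r-\frac\beta\theta C(l)\le\theta\Big(\frac l\theta\,\bar r-\beta C(l/\theta)\Big)\le\theta\Gamma .
$$

If there are no large functions, then $\theta=0$ and their contribution is again $\theta\Gamma$. Finally, by (7.1),

$$
(1-\theta)\Gamma=\frac{\rho_0(1-\rho)}{\rho(1-\rho_0)}\,\Gamma\ge\frac{2\bar r\rho\rho_0}{\pi(1-\rho_0)},
$$

which is at least (7.3). The two contributions sum to at most $\Gamma$. $\diamond$

Now take any design, discard its zero columns, and scale every other column $x^k$ to have sum $1/\beta$. If $Xy\ge r$, then $r_i\le\sum_k\min(r_i,x_{ik}y_k)$ and $\beta\mathbf 1^tXy=\sum_ky_k$. Therefore

$$
\sum_ir_i-\beta f_X(r)\le\sum_k\Phi_{x^k}(r).
$$

By Claim 1, $\beta Ef_X(r)\ge m\bar r-p\Gamma=\beta pC(N)$, which proves the theorem. $\diamond$
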